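# A sharp temperature threshold for planning in entropy-regularized games

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how much entropy regularization is needed to plan in general-sum discounted stochastic games. For every number of players, number of actions and discount factor, we prove that uniqueness, sample complexity and computational complexity all change at the same critical temperature $\lambda_c$. Above $\lambda_c$, every game has one stationary equilibrium, its value at a given state can be estimated with $O(1/\varepsilon^2)$ simulator calls on *any* state space, and finite games can be solved in polynomial time. Below $\lambda_c$, equilibria can be multiple, estimating one value can take *exponentially many* calls in the number of states, and finding an equilibrium to constant accuracy is PPAD-hard. The result holds for both turn-based and simultaneous-move games.

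## 1 Introduction

A planner with a generative model can try actions in simulation before committing to one. The simulator, or *oracle*, takes a state and an action and returns a reward and a next state. The number of such calls is the planner's *sample complexity*. When only the value of the current state is wanted, this number can be independent of the size of the state space.

Grill et al. (2019) asked why entropy regularization helps, and found an answer in smoothness. Their algorithm SmoothCruiser reaches accuracy $\varepsilon$ with $\widetilde O(1/\varepsilon^4)$ calls in Markov decision processes (MDPs) and turn-based zero-sum games, at every temperature $\lambda>0$.

Their argument also needs the Bellman operator to contract, and this fails once each player has its own reward. A small change in one player's values changes its policy, which can change another player's value by much more. Regularization weakens this feedback. In general-sum games, it therefore decides whether planning independently of the state space is possible at all.

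Our main contribution is to show that *a single temperature separates the easy regime from the hard one*. Above it, we give a planner with the optimal dependence on $\varepsilon$. At every temperature below it, games can simulate arbitrary circuits, and planning becomes both statistically and computationally hard.

**Related work.** Planning independently of the state space goes back to the sparse sampling algorithm of Kearns et al. (1999). Beck et al. (2025) obtained polynomial bounds for unregularized MDPs, Meunier et al. (2025) treated regularized MDPs with general action spaces, and Dam (2026) improved the rate of SmoothCruiser to $\widetilde O(1/\varepsilon^3)$. These results concern contracting operators. Kearns et al. (2000) extended sparse sampling to finite-horizon general-sum games and showed that discounted value iteration can fail to converge.

The equilibria we study are the stationary version of the logit equilibria of McKelvey and Palfrey (1995). Sufficient conditions for uniqueness or tractability under strong regularization are known in several related models (Cui and Koeppl, 2021; Mazumdar et al., 2024; Xie et al., 2026), and Wang (2026) studies spectral thresholds for logit fixed points. Without regularization, computing stationary equilibria is PPAD-hard (Daskalakis et al., 2023; Jin et al., 2023). Hardness at constant accuracy carries over to sufficiently small $\lambda$. To our knowledge, no earlier result shows that the two regimes meet.

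The closest precedent is in approximate counting, where Weitz (2006) and Sly (2010) proved that the uniqueness threshold of the hard-core model is also its computational threshold. Our hardness proof builds gadgets around a repelling fixed point, an idea used for counting problems by Bezáková et al. (2018). Our planner combines the linearization of Grill et al. (2019) with classical particle splitting and randomized multilevel corrections (Rhee and Glynn, 2015; Blanchet and Glynn, 2015).

## 2 Setting and motivation

Fix $m\ge2$ players, an integer $K\ge2$ and a discount factor $\gamma\in(0,1)$. A game has an arbitrary measurable state space $\mathcal S$, and all its data are measurable. At each state, player $i$ has a set $\mathcal A_i$ of between $1$ and $K$ actions. A joint action $a$ yields a random reward vector $R\in[0,1]^m$ and a next state $Z\sim P(\cdot\mid s,a)$.

We consider two families. The *simultaneous-move* family contains all such games. In the *turn-based* family, at most one player has more than one action at each state. Our statements apply to either family, each with its own threshold.

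### 2.1 Value functions

Under a stationary profile $\pi$, player $i$ receives
$$
V_i^\pi(s)=\mathbb E\sum_{t\ge0}\gamma^t\Big(R_{t,i}-\lambda\,\mathrm{KL}\big(\pi_i(\cdot\mid s_t)\,\|\,\mathrm{uniform}\big)\Big).
$$
The second term is the entropy bonus, shifted to have maximum zero. The profile is an *$\varepsilon$-equilibrium* if no player can gain more than $\varepsilon$, from any state, by changing its own policy. It is an *equilibrium* if this holds with $\varepsilon=0$.

**Normalization.** We work with
$$
B=\frac1{2\lambda(1-\gamma)},\qquad r=B(2R-1),\qquad v=\frac V\lambda-B .
$$
The temperature is now $1$. Rewards and best-response values lie in the box $\mathbb B=[-B,B]^m$. We call $B$ the *level* of the game. A game of level $B$ is also a game of every higher level. An unmarked norm is the sup norm or the operator norm it induces.

**Stage games.** A stage game $Q$ assigns a vector $Q(a)\in\mathbb R^m$ to each joint action. For a product distribution $\pi$, put $q_i(a_i)=\mathbb E_\pi[Q_i\mid a_i]$. Then $\pi$ is a *logit equilibrium of $Q$ with value $v$* if, for every $i$,
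$$
\pi_i(a_i)\propto e^{q_i(a_i)},\qquad v_i=\log\Big(\frac1{|\mathcal A_i|}\sum_{a_i}e^{q_i(a_i)}\Big). \tag{1}
$$
In particular, $\|v\|\le\|Q\|$. Apply the soft Bellman equation (Geist et al., 2019) to the MDP faced by each player. It shows that $\pi$ is an equilibrium with bounded value function $v$ exactly when, at every state, $\pi(\cdot\mid s)$ is a logit equilibrium with value $v(s)$ of
$$
Q_s(a)=\mathbb E\big[(1-\gamma)r+\gamma v(Z)\mid s,a\big]. \tag{2}
$$

**Useful properties.** A *score* is a family $p=(p_i)$ of functions $p_i(a_i)$ with $\mathbb E_\pi p_i=0$. It describes a first-order change of $\log\pi$. Write $S_{-i}=\sum_{j\ne i}p_j(a_j)$ and
$$
(Jp)_i(a_i)=\mathbb E_\pi[Q_iS_{-i}\mid a_i]-\mathbb E_\pi[Q_iS_{-i}].
$$
A logit equilibrium is *singular* if $Jp=p$ for some $p\neq0$. Let $B_0$ be the infimum of $\|Q\|$ over stage games of the family that have a singular equilibrium. In turn-based games $J=0$, so $B_0=\infty$.

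If $\|Q\|<B_0$, the logit equilibrium $\pi(Q)$ is unique, and it and its value $F(Q)$ are smooth in $Q$ (Lemma 1). For $B<B_0$, equilibria therefore correspond to fixed points of the Bellman operator $(Tv)(s)=F(Q_s)$.

**Assumptions.** The planner knows $m,K,\gamma,\lambda$ and the action sets. An oracle call at $(s,a)$ returns a fresh sample of $(R,Z)$.

### 2.2 Measuring the feedback between players

Consider first the two extremes. Under strong regularization, policies barely react to values, so $F$ is almost an average and errors shrink by about $\gamma$ per step. Under weak regularization, one step can multiply an error by a large factor. Between them, the norm of a single step is not decisive, because the values that make one step expand may prevent the next from doing so. We therefore measure many steps together.

For $B<B_0$, a *tree of level $B$ and depth $h$* is a finite game tree of the family with all leaves at depth $h$. At an internal node, each joint action has a reward in $\mathbb B$ and a distribution over its own children. Each leaf carries a value in $\mathbb B$. Equations (1) and (2) determine all the other values.

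The *gain* of the tree is the norm of the Jacobian of the root value with respect to the leaf values. Let $\Lambda_h(B)$ be the supremum of these gains. It is finite and nondecreasing in $B$. Its growth rate is analogous to a joint spectral radius (Rota and Strang, 1960). Define
$$
B_c=\sup\{B<B_0:\ \Lambda_h(B)<1\text{ for some }h\},\qquad
\lambda_c=\frac1{2(1-\gamma)B_c}. \tag{3}
$$
Thus $\lambda>\lambda_c$ means $B<B_c$.

## 3 Flotilla

Our planner, Flotilla, applies when $B<B_c$. SmoothCruiser treats the gradient of $F$ as a distribution over actions and follows a single action. Here the derivative consists of signed $m\times m$ blocks $D_aF$, whose total weight can exceed one. Flotilla follows a population of particles instead. Each particle carries a row vector $w$ with $\|w\|_1=1$ and estimates $w\,v(s)$.

### 3.1 The procedures

Let $\eta_k=2^{-k}\eta_0$, where $\eta_0$ is a small constant fixed in Appendix B. Write
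$$\ell_Q(x)=F(Q)+DF(Q)(x-Q).$$
Every call uses fresh randomness.

**Algorithm 1: $\mathtt{sampleV}(s,w,n)$, for $n\ge1$**

1. Set $\widehat Q\leftarrow\mathtt{estimateQ}(s,0)$ and $y\leftarrow wF(\widehat Q)$.
2. For each joint action $a$:
   - Draw $(r,Z)$ from the oracle and set $w_a=wD_aF(\widehat Q)$.
   - Add $w_a\big((1-\gamma)r-\widehat Q(a)\big)$ to $y$.
   - Round $\gamma\|w_a\|_1$ at random to an adjacent integer $N_a$, preserving its mean.
   - Add to $y$ the outputs of $N_a$ calls to $\mathtt{sampleV}(Z,w_a/\|w_a\|_1,n)$.
3. For each $k=1,\dots,n-1$, with probability $\eta_k^3$:
   - Set $Q'\leftarrow\mathtt{estimateQ}(s,k)$, $Q''\leftarrow\mathtt{estimateQ}(s,k-1)$ and $\widetilde Q\leftarrow\mathtt{meanQ}(s,k,n-1)$.
   - Add $\eta_k^{-3}w\Delta_k$ to $y$, where $\Delta_k=\ell_{Q'}(\widetilde Q)-\ell_{Q''}(\widetilde Q)$.
4. Output $y$.

**Algorithm 2: $\mathtt{meanQ}(s,k,n)$.** For each $a$ and $i$, average $\lceil\eta_k^{-2}\rceil$ independent samples of $(1-\gamma)r_i+\gamma\,\mathtt{sampleV}(Z,e_i^{\mathsf T},n)$, with $(r,Z)$ drawn at $(s,a)$.

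**Algorithm 3: $\mathtt{estimateQ}(s,k)$.** If $k=0$, run sparse sampling with backup $F$ and with constant depth and width, chosen so that the $L^4$ error is at most $\eta_0$. If $k\ge1$, take the coordinatewise median of three calls to $\mathtt{meanQ}(s,k,k)$ and clip it to $[-B,B]$.

Given $(s,\varepsilon,\delta)$, Flotilla picks $n$ with $\lambda\eta_n\le\varepsilon/2$. For each player $i$, it takes the median of $O(\log(m/\delta))$ averages of $O(1/\varepsilon^2)$ calls to $\mathtt{sampleV}(s,e_i^{\mathsf T},n)$. It then undoes the normalization.

### 3.2 Why the recursion is cheap

The expected number of particles after $h$ generations is at most about $\Lambda_h(B)$. For a suitable $h$ this is less than one, so the population dies out even if it grows at first.

Step 3 reduces the bias left by the coarse linearization. By smoothness, $\Delta_k$ has size $\eta_k^2$, and it costs about $\eta_k^{-2}$ samples. Computing it with probability $\eta_k^3$ therefore adds only $O(\eta_k)$ to both the variance and the expected number of recursive calls.

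## 4 Theoretical guarantees

Throughout, $m,K,\gamma,\lambda$ are fixed, and constants may depend on them. In statements about running time, $\gamma$ and $\lambda$ are rational and a finite game is given by rational tables. The proofs are in the appendix.

**Theorem 1 (above the threshold).** *Let $\lambda>\lambda_c$.*

1. *Every game has exactly one stationary equilibrium. Denote its value by $V$.*
2. *For every state $s$ and all $\varepsilon,\delta\in(0,1/2)$, Flotilla returns $\widehat V$ with $\mathbb P[\|\widehat V-V(s)\|>\varepsilon]\le\delta$. Its expected number of oracle calls is $O(\varepsilon^{-2}\log(1/\delta))$, uniformly over all games.*
3. *An $\varepsilon$-equilibrium of a finite game can be computed in time polynomial in its size and in $\log(1/\varepsilon)$.*

**Theorem 2 (below the threshold).** *Let $0<\lambda<\lambda_c$. There are constants $\varepsilon_*,c>0$ with the following properties.*

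1. *Some finite game has two stationary equilibria with different values.*
2. *For every large $n$, there are two games on the same set of at most $n$ states, each with a unique stationary equilibrium, and a state $s_0$ such that the following holds. An algorithm that estimates $V_1(s_0)$ within $\varepsilon_*$ with probability at least $2/3$ in both games makes at least $2^{cn}$ oracle calls in expectation.*
3. *Computing a stationary $\varepsilon_*$-equilibrium of a finite game is PPAD-hard.*

**Theorem 3 (location of the threshold).** *For the simultaneous-move family,*
$$\frac{\sqrt m}{4(1-\gamma)}\le\lambda_c\le\frac{3\sqrt m}{2(1-\gamma)}.$$
*For the turn-based family,*
$$\frac{\gamma}{8(1-\gamma)}\le\lambda_c\le\frac{2\gamma\sqrt m}{1-\gamma}.$$

**Why there is no intermediate regime.** The gains could conceivably stay bounded without decaying over a whole interval of temperatures. Lemma 4 excludes this. It perturbs the rewards in a way that preserves every policy and every value but rescales each player's effect on the others. A Fourier argument then shows that bounded gains at one level force decay at every lower level.

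Below $\lambda_c$, we can therefore build arbitrarily strong amplifiers. We know nothing about their behavior away from one operating point, and we do not need to. Iterating an amplifier produces a bounded nonconstant function, and any such function can serve as the activation of a universal neural network.

**Impact of the reward structure.** In the MDPs and zero-sum games of Grill et al. (2019), the backup is 1-Lipschitz, so gains are at most $\gamma^h$ at every temperature. For general-sum games and $\gamma\ge1/2$, Theorem 3 says that the temperature must be at least a constant fraction of the range $1/(1-\gamma)$ of the whole return.

**Comparison to the lower bound.** The rate in Theorem 1 is optimal in $\varepsilon$ and $\delta$, since a game with one absorbing state already contains the problem of estimating a Bernoulli mean.

## 5 Generalization to other regularizers

In turn-based games, the threshold does not depend on the special form of the entropy. For each $k\le K$, replace the KL penalty on $k$ actions by a continuous convex function $\Omega_k$ with minimum zero. Assume that
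$$f_k(q)=\max_\pi\{\pi^{\mathsf T}q-\Omega_k(\pi)\}$$
is smooth and that $\nabla^2f_2(0)\ne0$. One example is $\Omega_k(\pi)=\sqrt k-\sum_a\sqrt{\pi_a}$, which Grill et al. relate to UCB.

The mover $j$ now plays $\pi=\nabla f_k(Q_j)$ and has value $f_k(Q_j)$. Every other player $i$ has value $\mathbb E_\pi Q_i$. Define $\lambda_c$ by (3), with $B_0=\infty$.

**Proposition 1.** *Under these assumptions, $0<\lambda_c<\infty$. Parts 1 and 2 of Theorem 1 and all of Theorem 2 remain true.*

## 6 Conclusion

Uniqueness of equilibria, planning independently of the state space and, unless PPAD is easy, efficient computation all require the same amount of regularization. Above that amount, estimating an equilibrium value has the same rate as estimating a mean.

We have not found a closed form for $\lambda_c$, and we leave the single temperature $\lambda=\lambda_c$ open. Our constants can be very large near the threshold. The lower bounds concern stationary equilibria in the worst case, so particular games may be easy at much lower temperatures.

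## References

- Ax, J. (1971). On Schanuel's conjectures. *Annals of Mathematics* 93.
- Beck, C., Jentzen, A., Kleinberg, K., Kruse, T. (2025). Nonlinear Monte Carlo methods with polynomial runtime for Bellman equations of discrete time high-dimensional stochastic optimal control problems. *Applied Mathematics & Optimization* 91.
- Bezáková, I., Galanis, A., Goldberg, L. A., Štefankovič, D. (2018). Inapproximability of the independent set polynomial in the complex plane. *STOC*.
- Blanchet, J., Glynn, P. (2015). Unbiased Monte Carlo for optimization and functions of expectations via multi-level randomization. *Winter Simulation Conference*.
- Cui, K., Koeppl, H. (2021). Approximately solving mean field games via entropy-regularized deep reinforcement learning. *AISTATS*.
- Dam, T. (2026). Second-order smooth planning with optimal-transport Bellman smoothing. arXiv:2609.06484.
- Daskalakis, C., Golowich, N., Zhang, K. (2023). The complexity of Markov equilibrium in stochastic games. *COLT*.
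- Deligkas, A., Fearnley, J., Hollender, A., Melissourgos, T. (2022). Pure-Circuit: strong inapproximability for PPAD. arXiv:2209.15149.
- Geist, M., Scherrer, B., Pietquin, O. (2019). A theory of regularized Markov decision processes. *ICML*.
- Grill, J.-B., Domingues, O. D., Ménard, P., Munos, R., Valko, M. (2019). Planning in entropy-regularized Markov decision processes and games. *NeurIPS*; arXiv:2604.19695.
- Hornik, K. (1991). Approximation capabilities of multilayer feedforward networks. *Neural Networks* 4.
- Jin, Y., Muthukumar, V., Sidford, A. (2023). The complexity of infinite-horizon general-sum stochastic games. *ITCS*.
- Kearns, M., Mansour, Y., Ng, A. (1999). A sparse sampling algorithm for near-optimal planning in large Markov decision processes. *IJCAI*.
- Kearns, M., Mansour, Y., Singh, S. (2000). Fast planning in stochastic games. *UAI*.
- Łojasiewicz, S. (1965). *Ensembles semi-analytiques*. IHÉS.
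- Mazumdar, E., Panaganti, K., Shi, L. (2024). Tractable equilibrium computation in Markov games through risk aversion. arXiv:2406.14156.
- McKelvey, R., Palfrey, T. (1995). Quantal response equilibria for normal form games. *Games and Economic Behavior* 10.
- Meunier, M., Reisinger, C., Zhang, Y. (2025). Efficient learning for entropy-regularized Markov decision processes via multilevel Monte Carlo. arXiv:2503.21224.
- Rhee, C.-H., Glynn, P. (2015). Unbiased estimation with square root convergence for SDE models. *Operations Research* 63.
- Rota, G.-C., Strang, G. (1960). A note on the joint spectral radius. *Indagationes Mathematicae* 22.
- Sly, A. (2010). Computational transition at the uniqueness threshold. *FOCS*.
- Szarek, S. (1976). On the best constants in the Khinchin inequality. *Studia Mathematica* 58.
- Wang, T. (2026). Sharp spectral thresholds for logit fixed points. arXiv:2605.15651.
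- Weitz, D. (2006). Counting independent sets up to the tree threshold. *STOC*.
- Xie, Y., Zhou, Z., Cao, C., Liu, B., Han, B. (2026). DICE: entropy-regularized equilibrium selection for stable multi-agent LLM coordination. arXiv:2606.08068.

## A Preliminaries

For a score $p$, write $|p|^2=\sum_i\mathbb E_\pi p_i^2$. By independence, $\mathbb E_\pi S_{-i}^2\le|p|^2$. Hence
$$|Jp|\le\sqrt m\,\|Q\|\,|p|, \tag{4}$$
and so $B_0\ge1/\sqrt m$.

**Lemma 1.** *On $\{\|Q\|<B_0\}$, the logit equilibrium is unique and smooth in $Q$. In a direction $U$, the derivative $p$ of $\log\pi$ and the derivative of $F$ satisfy*
$$
p_i=\mathbb E_\pi[U_i\mid a_i]-\mathbb E_\pi U_i+(Jp)_i,\qquad
(DF(Q)U)_i=\mathbb E_\pi U_i+\mathbb E_\pi[Q_iS_{-i}]. \tag{5}
$$

*Proof.* The equations $\log\pi_i=q_i$, taken modulo constants, have linearization $I-J$. It is invertible at every solution. For bounded $Q$, the solutions stay in a compact subset of the interior of the simplices. By the implicit function theorem, their number is locally constant and they vary smoothly. There is exactly one solution at $Q=0$, and the domain is connected. Differentiating (1) gives (5). ∎

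There are finitely many choices of action counts. So for $B<B_0$, the first two derivatives of $F$ are uniformly bounded on $\{\|Q\|\le B\}$.

**Lemma 2.**

*(a) Adding to $Q_i$ a function that does not depend on $a_i$ preserves the set of logit equilibria. It adds the $\pi$-mean of that function to player $i$'s value.*

*(b) Let $\|Q\|<B_0$ and $\pi=\pi(Q)$, and put $X_i=\mathbb E_\pi[Q_i\mid a_{-i}]-\mathbb E_\pi Q_i$. Whenever $\|Q+zX\|<B_0$,*
$$F(Q+zX)=F(Q),\qquad DF(Q+zX)=DF(Q)+z\big(DF(Q)-\mathbb E_\pi\big).$$

*Proof.* In (a), $q_i$ changes by a constant. For (b), part (a) gives $F(Q'+zX)=F(Q')+z\,\mathbb E_{\pi(Q')}X$ for $Q'$ near $Q$. The last expectation vanishes at $Q'=Q$. Its derivative in direction $U$ has $i$-th coordinate $\mathbb E_\pi[X_iS_{-i}]=\mathbb E_\pi[Q_iS_{-i}]$. Now use (5). ∎

**Lemma 3.** *Let $B<B_0$, and let $v_0,\dots,v_h:\mathcal S\to\mathbb B$ satisfy $v_t=Tv_{t+1}$. Let $A_t(s,a)$ be $D_aF$ at the stage game (2) built from $v_{t+1}$, or zero if $a$ is unavailable. For every $s_0$ and row vector $w$,*
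$$
\sum_{a_0,\dots,a_{h-1}}\mathbb E\,\big\|\gamma^h\,wA_0(s_0,a_0)\cdots A_{h-1}(s_{h-1},a_{h-1})\big\|_1\le\Lambda_h(B)\|w\|_1, \tag{6}
$$
*where $s_{t+1}\sim P(\cdot\mid s_t,a_t)$. In particular, $T^h$ is $\Lambda_h(B)$-Lipschitz.*

*Proof.* Unfold the game to depth $h$. Give each terminal history the value $v_h(s_h)$ and, as a direction of perturbation, the sign vector of its row vector in (6). Propagate the pairs (value, directional derivative) backward. If $u$ is the derivative at the root, the left side of (6) equals $wu$.

The mean of a bounded random vector in $\mathbb R^{2m}$ lies in the convex hull of its possible values. Each transition can therefore be replaced by a finitely supported one with the same mean pair. By backward induction, the root pair also arises from a finite tree with leaf directions of norm at most one. Thus $\|u\|\le\Lambda_h(B)$.

By the chain rule, (6) bounds the directional derivatives of $T^h$. Integrating along a segment gives the last claim. ∎

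## B Sample complexity above the threshold

We prove Theorem 1. Fix $h$ with $\Lambda_h(B)<1$. By Lemma 3, $T^h$ is a contraction on the measurable functions from $\mathcal S$ to $\mathbb B$. So $T$ has a unique fixed point $v$, which proves part 1.

For part 2, we proceed as follows.

- We check that the coarse estimator exists.
- We bound the number of particles.
- We bound the bias, second moment and cost by induction on $n$.

The letter $C$ denotes constants that do not depend on $\eta_0$, on $n$ or on the game.

**The coarse estimator.** Sparse sampling starts from zero at depth $t$, replaces each expectation in (2) by an average of $W$ samples, and applies $F$. All its estimates lie in the box. Its $L^1$ error $e_t$ relative to exact value iteration satisfies $e_t\le C(W^{-1/2}+e_{t-1})$, and $T^t0\to v$ uniformly over games. Since the errors are bounded, choosing $t$ and then $W$ large makes the $L^4$ error at most $\eta_0$. Let $c_0$ be the resulting cost.

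**The number of particles.** The particles of a call to $\mathtt{sampleV}$ are that call and its descendants through step 2 only. Let $Y_t$ count generation $t$, and put $N=\sum_tY_t$. Each particle has a bounded number of children.

By homogeneity, $\mathbb EY_h$ is the left side of (6), with each matrix evaluated at a fresh coarse estimate of $Q_s$. Replacing these $h$ matrices by the true ones changes the sum by at most $C\eta_0$. So for small $\eta_0$ and every initial $(s,w)$,
$$\mathbb EY_h\le\alpha:=\tfrac12\big(1+\Lambda_h(B)\big)<1.$$
Different particles have conditionally independent descendants. Hence
$$\mathbb EY_{jh}\le\alpha^j,\qquad \mathbb EY_{(j+1)h}^2\le\alpha^2\,\mathbb EY_{jh}^2+C\alpha^j.$$
The second moments decay geometrically, so $\|N\|_{L^2}\le C_1$ for a constant $C_1$.

The terms that a particle adds in steps 1 and 2, excluding its children's outputs, have a sum bounded by a constant $C_2$. Set $\sigma=C_1(C_2+1)$. This does not depend on $\eta_0$.

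**Induction hypothesis.** We claim that, for small $\eta_0$, there is a constant $\bar c$ such that every call to $\mathtt{sampleV}(s,w,n)$ has

- bias at most $\eta_n$ as an estimate of $wv(s)$,
- $L^2$ norm at most $\sigma$, and
- expected cost at most $\bar c$.

Assume this for all smaller indices. For $n=1$ there is nothing to assume.

For $1\le k\le n'<n$, the $L^2$ error of $\mathtt{meanQ}(s,k,n')$ is then at most $C\eta_k$. If three independent estimates have errors $x_1,x_2,x_3$, the fourth power of the error of their median is at most $\sum_{l<l'}x_l^2x_{l'}^2$. So $\mathtt{estimateQ}(s,k)$ has $L^4$ error at most $C\eta_k$ for every $0\le k<n$.

Smoothness gives $\|\ell_Q(Q_s)-F(Q_s)\|\le C\|Q-Q_s\|^2$. Moreover,
$$
\Delta_k=\ell_{Q'}(Q_s)-\ell_{Q''}(Q_s)+\big(DF(Q')-DF(Q'')\big)(\widetilde Q-Q_s).
$$
Since $\widetilde Q$ is independent of $(Q',Q'')$, we obtain $\|\Delta_k\|_{L^2}\le C\eta_k^2$.

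**Second moment.** Given the family tree of particles, the total added by one particle in step 3 has $L^2$ norm at most
$$\sum_kC\eta_k^{2}\eta_k^{-3/2}\le C\sqrt{\eta_0}\le1.$$
By the conditional Minkowski inequality, the output has $L^2$ norm at most $(C_2+1)\|N\|_{L^2}\le\sigma$.

**Bias.** Let $Q^k$ have the law of $\mathtt{estimateQ}(s,k)$. If each child $(Z,w')$ returned exactly $w'v(Z)$, steps 1 and 2 would have mean $w\,\mathbb E\ell_{Q^0}(Q_s)$.

The mean $\overline Q$ of $\widetilde Q$ is the same for every $k$, and $\|\overline Q-Q_s\|\le\eta_{n-1}$. For $n=1$, put $\overline Q=Q_s$. The means of the $\Delta_k$ telescope. The bias introduced by one particle is therefore $wd(s)$, where
$$
d(s)=\mathbb E\ell_{Q^{n-1}}(Q_s)-F(Q_s)+\mathbb E\big[DF(Q^{n-1})-DF(Q^0)\big](\overline Q-Q_s).
$$
Thus $\|d(s)\|\le C\eta_0\eta_{n-1}$. When we sum over particles, the children's true values cancel. This is legitimate because $\mathbb EN<\infty$. The total bias is at most $C_1C\eta_0\eta_{n-1}$, which is at most $\eta_n$ for small $\eta_0$.

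**Cost.** The expected number of oracle calls is at most
$$
\mathbb EN\Big(c_0+K^m+\sum_{k\ge1}\eta_k^3\big(c_0+C\eta_k^{-2}(1+\bar c)\big)\Big)\le C(1+c_0)+C\eta_0\bar c.
$$
Fix $\eta_0$ small enough for all the preceding conditions and for $C\eta_0\le1/2$. Then $\bar c=2C(1+c_0)$ closes the induction. Chebyshev's inequality for each average and Hoeffding's inequality for the median give part 2.

**Running time.** The stage equations are smooth and nonsingular on a fixed compact set. Newton's method, started from a fixed finite table, evaluates $\pi(Q)$ and $F(Q)$ to accuracy $\xi$ in time polynomial in $\log(1/\xi)$. In value iteration clipped to $\mathbb B$, each block of $h$ steps multiplies the error by at most $\Lambda_h(B)$ and adds $O(\xi)$.

After $O(\log(1/\xi))$ steps, the policies are within $O(\xi)$ of the equilibrium. Equilibrium probabilities are bounded away from zero, so payoffs and best-response values are Lipschitz in the policies nearby. The result is an $O(\xi)$-equilibrium, which proves part 3. ∎

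## C Hardness below the threshold

The proof of Theorem 2 has four steps.

- Lemma 4 shows that gains which fail to decay become unbounded at every higher level.
- Lemmas 5 and 6 build a game that doubles small inputs.
- Lemma 7 uses that game to approximate continuous functions.
- We then implement logic gates.

### C.1 Bounded gains imply decay

**Lemma 4.** *Let $B_1<B_2<B_0$. If $\Lambda_h(B_2)\le M$ for all $h\ge0$, then $\Lambda_h(B_1)<1$ for some $h$.*

*Proof.* Take a tree of level $B_1$ and depth $h=nL$, a root coordinate $i$, and a vector $u$ of leaf directions with $\|u\|\le1$. Let $D_t$ be the Jacobian of the values at depth $t$ with respect to those at depth $t+1$. Let $\overline D_t$ be the same matrix with each $DF(Q)$ replaced by the average $\mathbb E_\pi$. Then $\|\overline D_t\|=\gamma$. For $z\in\mathbb R^h$, define the multilinear polynomial
$$
g(z)=e_i^{\mathsf T}\prod_{t=0}^{h-1}\big(D_t+z_t(D_t-\overline D_t)\big)u=\sum_{S}g_S\prod_{t\in S}z_t.
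$$
We want to bound $g(0)$.

At each node of depth $t$, add $z_tX/(1-\gamma)$ to the reward, where $X$ is given by Lemma 2(b) for that node. By that lemma and backward induction, all values are unchanged, and $g(z)$ is the directional derivative at the root of the new tree. Since $\|X\|\le2B_1$, the new tree has level $B_2$ whenever
$$\|z\|\le\beta:=\frac{(1-\gamma)(B_2-B_1)}{2B_1}.$$
So $|g|\le M$ on $\{-\beta,\beta\}^h$. Parseval's identity gives
$$\sum_S\beta^{2|S|}g_S^2\le M^2.$$

Split the depths into $n$ blocks of $L$ consecutive indices. For some block $I$, the nonempty subsets of $I$ contribute at most $M^2/n$ to this sum. Let $z^I$ equal $-1$ on $I$ and $0$ elsewhere. By Cauchy–Schwarz,
$$|g(z^I)-g(0)|\le\sum_{\emptyset\ne S\subseteq I}|g_S|\le\frac{M}{\sqrt n}(1+\beta^{-2})^{L/2}.$$

At $z^I$, the factors in the block are the matrices $\overline D_t$. The products before and after the block consist of Jacobians of trees of level $B_1$, so each has norm at most $M$. Hence $|g(z^I)|\le M^2\gamma^L$. Taking suprema,
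$$\Lambda_{nL}(B_1)\le M^2\gamma^L+\frac M{\sqrt n}(1+\beta^{-2})^{L/2}.$$
Choose $L$ large, and then $n$ large. ∎

### C.2 Gadgets

For the rest of Appendix C, fix $B>B_c$.

A *gadget* is a finite game of level $B$ with an entry distribution and with input states whose values in $\mathbb B$ are prescribed. Its other states are either absorbing, with a single joint action, or arranged without cycles. The gadget *realizes* a map $G$ on a set of inputs if, for every input $x$ in that set,

- backward induction meets only stage games with a unique logit equilibrium, and
- the mean value under the entry distribution is $G(x)$.

Realized maps are continuous, by uniqueness and compactness. Each input and each constant in $\mathbb B$ is realized. Convex combinations are realized by mixing entry distributions. Compositions, where defined, are realized by redirecting transitions from an input to the entry distribution of another gadget.

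**Lemma 5.** *There is $\kappa>0$ with the following property. For every $m\times m$ matrix $A$ with entries in $[-\kappa,\kappa]$, some smooth 1-Lipschitz map $\Gamma_A$ is realized on $\mathbb B$ and satisfies $\Gamma_A(0)=0$ and $D\Gamma_A(0)=A$.*

*Proof.* Let $\mathcal C$ consist of the nonnegative multiples of derivatives at $0$ of smooth maps that are realized on $\mathbb B$ and fix $0$. It is closed under sums and products. Write $E_{ij}$ for the matrix units.

Consider a state where player $j$ chooses $a=\pm1$. One player $i\ne j$ receives reward $ab$, where $|b|\le B$, and the others receive zero. Action $+1$ leads to the input, and action $-1$ leads to the constant $0$. At input $0$ the value is $0$. By (5), the derivative there is
$$\tfrac\gamma2\big(I+(1-\gamma)bE_{ij}\big).$$
Taking powers shows that $\mathcal C$ contains $I+tE_{ij}$ for every real $t$. These matrices generate $\mathrm{SL}_m(\mathbb R)$.

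The diagonal sign matrices of determinant one sum to zero, so $-I\in\mathcal C$. Thus $\mathcal C$ is an algebra containing every $E_{ij}$ with $i\ne j$, and hence every matrix.

Choose maps whose derivatives are positive multiples of the $2m^2$ matrices $\pm E_{ij}$. After mixing with the zero map, we may assume that they are 1-Lipschitz and share one multiple $\kappa_0$. Their convex combinations give the claim with $\kappa=\kappa_0/m^2$. ∎

**Lemma 6.** *For some $\rho\in(0,B]$, a smooth map $\Phi$ is realized on $[-\rho,\rho]^m$, sends this cube into itself, and satisfies $\Phi(0)=0$ and $D\Phi(0)=2I$.*

*Proof.* It is enough to realize a smooth self-map $\Psi$ of some such cube, fixing $0$, for which an entry $\mu=D\Psi(0)_{i1}$ satisfies $|\mu|\ge2m/\kappa^2$. Indeed, with the sign chosen to match that of $\mu$, the map
$$\frac1m\sum_{l=1}^m\Gamma_{\pm\kappa E_{li}}\circ\Psi\circ\Gamma_{\kappa E_{1l}}$$
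preserves the cube and has derivative $(\kappa^2|\mu|/m)I$. Mixing it with zero gives $\Phi$. We construct $\Psi$ in two cases.

**Case 1: $B_c<B_0$.** Choose $B_c<B_1<B_2<\rho<\min(B,B_0)$. By (3), $\Lambda_h(B_1)\ge1$ for every $h$. By Lemma 4, the gains at level $B_2$ are unbounded.

Take a tree of level $B_2$ with leaf values $v_l$, leaf directions $\|u_l\|\le1$ and root derivative $u$. Put $t=1-B_2/\rho$. Replace leaf $l$ by a gadget for
$$x\mapsto v_l+t\,\Gamma_{\kappa u_le_1^{\mathsf T}}(x).$$
This map is a convex combination involving the constant $v_l/(1-t)\in\mathbb B$.

For $\|x\|\le\rho$, all stage games in the tree have norm at most $\rho<B_0$. The tree therefore realizes a smooth self-map $G$ of the cube, with $\partial_1G(0)=t\kappa u$. Let $\Psi=(G-G(0))/2$. Since $t$ and $\kappa$ are fixed and $\|u\|$ can be arbitrarily large, this settles the case.

**Case 2: $B_c=B_0$.** This can occur only with simultaneous moves. By compactness, some $Q^*$ with $\|Q^*\|\le B_0$ has a singular equilibrium $\pi^*$. Choose a score with $Jp=p$ and sup norm one. Let $q_i$ be the conditional payoffs in (1).

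We first arrange that $\max q_i-\min q_i<2B_0$ for every $i$. If this fails, player $i$ has two actions whose payoffs are identically $B_0$ and $-B_0$. The equation $Jp=p$ forces $p_i$ to agree on them. Modify the game as follows.

- Give player $i$ the constant payoff $\log\cosh B_0$ on both actions.
- Replace the other players' payoffs on these two actions by their $\pi_i^*$-weighted average.
- Split the total probability of the two actions equally.

The new profile is a logit equilibrium, $Jp=p$ still holds, and the other players' conditional payoffs are unchanged. Two extreme actions have been removed, so finitely many repetitions suffice.

Let $H_i(a)=q_i(a_i)-(\max q_i+\min q_i)/2$ and $d=(B_0-\|H\|)/2>0$. For small $\zeta>0$, put
$$Q^\zeta=(1-\zeta)Q^*+\zeta H,\qquad \mathcal N_\zeta=\{Q:\|Q-Q^\zeta\|\le\zeta d\}.$$
Every game in $\mathcal N_\zeta$ has norm below $B_0$. The equilibrium of $Q^\zeta$ is $\pi^*$, and its matrix is $(1-\zeta)J$. By (5), the direction $U_i(a)=p_i(a_i)$ produces the score $p/\zeta$.

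Pick $j$ with $p_j\ne0$, pick $i\ne j$, and put $b=(B-B_0)/2$. Let $Y_i(a)=\pm b\,p_j(a_j)$, with all other coordinates of $Y$ zero. By Lemma 2(a), for $Q\in\mathcal N_\zeta$ the game $Q+Y$ has a unique equilibrium, with value $F(Q)+\mathbb E_{\pi(Q)}Y$. For one choice of sign, the derivative of player $i$'s value at $Q^\zeta$ in direction $U$ has modulus at least $b\,\mathbb E_{\pi^*}[p_j^2]/\zeta$.

Let $\omega_\zeta$ be the diameter of the set of these values over $\mathcal N_\zeta$. The set $\pi(\mathcal N_\zeta)$ is connected and contains $\pi^*$. As $\zeta\to0$, it accumulates only at equilibria of $Q^*$, which are finite in number by Fact 1. So it shrinks to $\pi^*$, and $\omega_\zeta\to0$.

Put $\rho=\max(\omega_\zeta,\sqrt\zeta)$ and $t=\zeta d/\rho$. Both tend to zero. Build a state with rewards $r(a)=Q^\zeta(a)+Y(a)$ and continuation values
$$r(a)+t\,\Gamma_{\kappa U(a)e_1^{\mathsf T}}(x).$$
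These are realized for small $\zeta$, because $r(a)/(1-t)\in\mathbb B$. For $\|x\|\le\rho$, the stage game lies in $\mathcal N_\zeta+Y$. Its value $G(x)$ is smooth and satisfies
$$\|G(x)-G(0)\|\le\rho,\qquad |\partial_1G_i(0)|\ge\frac{\gamma\kappa\,d\,b\,\mathbb E_{\pi^*}[p_j^2]}{\rho}.$$
The last bound tends to infinity. Take $\Psi=(G-G(0))/2$ with $\zeta$ small. ∎

### C.3 Games approximate continuous functions

By Fact 2, the limit
$$\Pi(x)=\lim_{n\to\infty}\Phi^n(2^{-n}x)$$
exists locally uniformly on $\mathbb R^m$. It is bounded and continuous, and $\Pi(x)=x+O(\|x\|^2)$. Put $\varphi(t)=\Pi_1(te_1)$.

**Lemma 7.** *For every continuous $f:\mathbb B^k\to\mathbb R^m$, the map $\Pi\circ f$ is a uniform limit of maps realized on $\mathbb B^k$.*

*Proof.* Let $\mathcal G$ be the set of $f$ such that $tf$ is realized on $\mathbb B^k$ for all small $t>0$. Let $\overline{\mathcal G}$ be its uniform closure. Both are convex cones containing the constants and the $k$ inputs.

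Let $f\in\mathcal G$. For $A$ as in Lemma 5, $t^{-1}\Gamma_A(tf)\to Af$ uniformly as $t\to0$. So $\overline{\mathcal G}$ is a vector space closed under multiplication by matrices. In particular, it contains all affine maps.

For $f\in\mathcal G$ and large $n$, the map $\Phi^n(2^{-n}f)$ is realized, and it converges to $\Pi\circ f$. By continuity of $\Pi$, the conclusion of the lemma holds for every $f\in\overline{\mathcal G}$. In particular, $\Pi\circ f\in\overline{\mathcal G}$ for these $f$.

It follows that $\overline{\mathcal G}$ contains every map $x\mapsto\varphi(w\cdot x+b)e_i$. The function $\varphi$ is continuous, bounded and nonconstant. By Fact 3, $\overline{\mathcal G}$ contains every continuous map. ∎

### C.4 Proof of Theorem 2

Choose $\tau,\theta>0$ such that $\gamma\varphi(\tau)\ge6\theta$ and $\gamma\varphi(-\tau)\le-6\theta$. The *signal* of a state is player 1's normalized value there.

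Let $g$ be a continuous function of $k$ signals. By Lemma 7, some gadget approximates $\Pi(\tau ge_1)$ within $\theta$. Add an output state with one joint action and zero reward that leads to its entry distribution. We call the result a *$g$-gate*. For all inputs in $\mathbb B^k$, its output signal is at least $5\theta$ when $g=1$ and at most $-5\theta$ when $g=-1$.

Let $\psi(y)$ be $y/\theta$ clipped to $[-1,1]$.

**Part 1.** Identify the input of a $\psi$-gate with its output. The gate maps each of the compact convex sets $\{x\in\mathbb B:x_1\ge\theta\}$ and $\{x\in\mathbb B:x_1\le-\theta\}$ continuously into itself. Brouwer's theorem gives a fixed point in each. Both extend to equilibria by backward induction.

**Part 2.** Let $s_0$ lead, with zero reward, into $n$ successive copies of the gadget for $\Phi$. End the chain with an absorbing state. There, player 1's reward takes the values $\pm B$ with mean either $2^{-n}\tau$ or $-2^{-n}\tau$, and the other rewards are zero.

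For large $n$, these two games have $O(n)$ states and one equilibrium each. Their signals at $s_0$ converge to $\gamma\varphi(\pm\tau)$, so they eventually differ by more than $10\theta$. An estimate of $V_1(s_0)$ within $\lambda\theta$ distinguishes them.

The two laws of any oracle call have KL divergence $O(4^{-n})$. By the chain rule, the laws of the transcripts have divergence at most $O(4^{-n})$ times the expected number of calls. A test that succeeds with probability $2/3$ in both games needs this divergence to exceed a positive constant. It therefore needs $\Omega(4^n)$ calls.

**Part 3.** We reduce from Pure-Circuit (Fact 4). Give each circuit node a gate, whose input states are the output states of the corresponding input nodes. Use

- $g(y,y')=-\psi(\max(y,y'))$ for the output of NOR, and
- $g(y)=\psi(y-\theta)$ and $g(y)=\psi(y+\theta)$ for the two outputs of PURIFY.

Only three fixed gadgets occur, so the game has linearly many states. Round their data to nearby rationals, keeping the supports and the reward range.

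Let $\pi$ be an $\varepsilon$-equilibrium. Let $v_i$ be player $i$'s normalized best-response value against $\pi_{-i}$, and define $Q_s$ and $q_i$ from $v$ and $\pi$. The value equation in (1) holds exactly. Subtracting the evaluation equation of $\pi$ gives
$$
v_i(s)-v_i^\pi(s)=\mathrm{KL}\big(\pi_i\,\|\,\mathrm{softmax}(q_i)\big)+\gamma\,\mathbb E_\pi\big[v_i(Z)-v_i^\pi(Z)\big].
$$
The last term is nonnegative, so every such KL divergence is at most $\varepsilon/\lambda$.

If $\varepsilon$ and the rounding error are small enough, each gate's output is within $\theta$ of its exact output on the same inputs. Otherwise, take counterexamples with both errors tending to zero, and pass to a convergent subsequence within one of the three finite gadgets. The limit solves (1) and (2) exactly but has a different output, contradicting uniqueness. The resulting tolerance does not depend on the circuit. We choose $\varepsilon_*$ below it and below $\lambda\theta$.

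Thus $g=1$ forces a signal of at least $4\theta$, and $g=-1$ forces a signal of at most $-4\theta$.

Compute all signals within $\theta$ by value iteration in player 1's MDP. Label a node $1$ if its estimate is at least $3\theta$, label it $0$ if its estimate is at most $-3\theta$, and label it $\bot$ otherwise. Label $1$ implies $y\ge2\theta$, and label $0$ implies $y\le-2\theta$.

Hence NOR is satisfied, and PURIFY copies Boolean inputs. For any $y$, either $\psi(y+\theta)=1$ or $\psi(y-\theta)=-1$, so one output of PURIFY is always Boolean. The labels solve the circuit. ∎

## D Location of the threshold

### D.1 Proof of Theorem 3

We prove four bounds on $B_c$.

**In both families, $B_c\ge1/(3\sqrt m)$.** Suppose $b:=\sqrt mB<1/3$. Then $B<B_0$ by (4). Write $|\cdot|$ for the Euclidean norm of a vector.

We first show that, at level $B$, if $|(Q(a),U(a))|\le1/3$ for every $a$, then $|(F(Q),DF(Q)U)|\le1/3$. Put
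$$x^2=\sum_i\mathrm{Var}_\pi Q_i,\qquad y^2=\sum_i\mathrm{Var}_\pi U_i.$$
The mean pair satisfies
$$|(\mathbb E_\pi Q,\mathbb E_\pi U)|\le\sqrt{\tfrac19-x^2-y^2}\le\tfrac13-\tfrac32(x^2+y^2).$$
By (4) and (5), $|p|\le y+b|p|$. Hence $|p|\le3y/2$, and
$$|DF(Q)U-\mathbb E_\pi U|\le x|p|\le\tfrac32xy.$$
Since $e^t\le1+t+t^2$ for $|t|\le1$, we also have
$$0\le\mathbb E_\pi Q_i-F_i(Q)=\log\mathbb E_\pi e^{-(q_i-\mathbb E_\pi q_i)}\le\mathrm{Var}_\pi Q_i.$$
So $|F(Q)-\mathbb E_\pi Q|\le x^2$. The claim follows from $x^2+\frac32xy\le\frac32(x^2+y^2)$.

By convexity, the map $(v,u)\mapsto((1-\gamma)r+\gamma v,\sqrt\gamma\,u)$ also preserves the ball of radius $1/3$, and so does averaging over children. Scale the leaf directions of a tree by $\alpha=\sqrt{(1/9-b^2)/m}$, so that all leaf pairs lie in this ball. By induction, the unscaled root derivative $u$ satisfies $\gamma^{-h/2}\alpha|u|\le1/3$. Hence $\Lambda_h(B)\to0$.

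**With simultaneous moves, $B_c\le2/\sqrt m$.** Give each player the actions $\pm1$, and let $Q_i(a)=Ba_i\,\mathrm{sign}(\sum_{j\ne i}a_j)$, with $\mathrm{sign}(0)=0$. Uniform play is a logit equilibrium. For $p_i=a_i$, we have $Jp=B\,\mathbb E|S_{-1}|\,p$. Khinchin's inequality with the constant of Szarek (1976) gives
$$\mathbb E|S_{-1}|\ge\sqrt{(m-1)/2}\ge\sqrt m/2.$$
So $B_c\le B_0\le2/\sqrt m$.

**In turn-based games, $B_c\ge(1-\gamma)/\gamma$.** If $j$ is the mover and $i\ne j$, the last term of (5) is $\mathrm{Cov}_\pi(Q_i,U_j)$. Its modulus is at most $B\|U\|$. For $i=j$ it is zero. Thus $\Lambda_1(B)\le\gamma(1+B)$.

**In turn-based games, $B_c\le4/\gamma$.** Suppose a tree has value $0$ and root derivative $\alpha e_j$. A single leaf gives $\alpha=1$. Add a new root where $j$ chooses $a=\pm1$ and the reward is $aBe_i$, for some $i\ne j$. After action $a$, move with equal probabilities to

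- a subtree of constant value $aBe_i$, with zero leaf directions, or
- a copy of the old tree, with its leaf directions multiplied by $a$.

The new root has value $0$ and derivative $\frac{\gamma\alpha}{2}B(1-\frac\gamma2)e_i$. Iterating gives $\Lambda_h(B)\ge(\gamma B/4)^h$.

Substituting these bounds into (3) proves the theorem. For the turn-based upper bound, use the first bound when $\gamma\ge3/4$ and the third otherwise. ∎

### D.2 Proof of Proposition 1

The new backup is smooth and single-valued. It satisfies $\|F(Q)\|\le\|Q\|$, because $f_k(0)=0$ and $\nabla f_k$ is a probability vector. Lemma 3 and the proofs of parts 1 and 2 of Theorem 1 use nothing else.

The derivative of $F$ is $\mathbb E_\pi U_j$ for the mover and $\mathbb E_\pi U_i+Q_i^{\mathsf T}\nabla^2f_k(Q_j)U_j$ for the others. Hence Lemma 2 holds, with $X_j=0$ and $X_i=Q_i-\mathbb E_\pi Q_i$, and Lemma 4 follows.

Write $\nabla f_2(0)=(\nu,1-\nu)$ and $\nabla^2f_2(0)=\mu\,(1,-1)^{\mathsf T}(1,-1)$, where $\mu>0$ and therefore $0<\nu<1$. Replace the action labels $\pm1$ by the centered labels $1-\nu$ and $-\nu$. The derivative in Lemma 5 becomes $\gamma(\nu I+(1-\gamma)\mu bE_{ij})$, so that lemma holds.

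The last construction of D.1 now gives $\Lambda_h(B)\ge(\mu\gamma B/4)^h$, so $B_c<\infty$. Also $\Lambda_1(B)\le\gamma(1+O(B))$ as $B\to0$, so $B_c>0$.

Only Case 1 of Lemma 6 occurs, and it and Lemma 7 are unchanged. In C.4, the KL divergence is replaced by the gap $f_k(q)-\pi^{\mathsf T}q+\Omega_k(\pi)$. This gap is continuous and vanishes only at $\pi=\nabla f_k(q)$, which is all the compactness argument needs. Decoding needs $f_k$ only to constant accuracy on a compact set, so a finite table suffices. ∎

## E Auxiliary results

**Fact 1.** *A stage game has finitely many logit equilibria.*

*Proof.* We use the following theorem of Ax (1971). If $n\ge1$ complex power series $z_1,\dots,z_n$ in one variable are linearly independent over $\mathbb Q$ modulo constants, then $\mathbb C(z_1,\dots,z_n,e^{z_1},\dots,e^{z_n})$ has transcendence degree at least $n+1$ over $\mathbb C$.

The equilibria form a compact real-analytic set. If it is infinite, it contains a nonconstant analytic arc, by the curve selection lemma (Łojasiewicz, 1965). Along this arc, consider the functions $\log(\pi_i(a_i)/\pi_i(a_i'))$. Choose a maximal subfamily $z_1,\dots,z_n$ that is independent over $\mathbb Q$ modulo constants. Then $n\ge1$.

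All probability ratios, and hence all probabilities, are algebraic over $\mathbb C(e^{z_1},\dots,e^{z_n})$. By (1), each $z_l$ is a polynomial in the probabilities. The transcendence degree is therefore at most $n$, a contradiction. ∎

The next fact is the classical construction of a Poincaré function.

**Fact 2.** *Let $\Phi$ be a smooth self-map of $[-\rho,\rho]^m$ with $\Phi(0)=0$ and $D\Phi(0)=2I$. Then $\Pi_n(x)=\Phi^n(2^{-n}x)$ converges locally uniformly on $\mathbb R^m$ to a bounded continuous map $\Pi$ with $\Pi(x)=x+O(\|x\|^2)$.*

*Proof.* Choose $L$ such that, on the cube,
$$\|\Phi(y)-2y\|\le L\|y\|^2,\qquad \|D\Phi(y)\|\le2(1+L\|y\|).$$
Choose $\rho_0\le\rho/4$ with $e^{4L\rho_0}\le2$.

On the ball $\|y\|\le2^{1-n}\rho_0$, we have $\|D\Phi^k\|\le2^{k+1}$ for all $k\le n$. Indeed, by induction, $\|\Phi^j(y)\|\le2^{j+2-n}\rho_0$ for $j<k$. The chain rule then gives $\|D\Phi^k\|\le2^ke^{4L\rho_0}$.

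For $\|x\|\le\rho_0$, both $2^{-n}x$ and $\Phi(2^{-n-1}x)$ lie in this ball. Therefore
$$\|\Pi_{n+1}(x)-\Pi_n(x)\|\le2^{n+1}L\,4^{-n-1}\|x\|^2.$$
Summing proves convergence near $0$ and the expansion. The identity $\Pi_{n+k}(x)=\Phi^k(\Pi_n(2^{-k}x))$ extends convergence to every bounded set. All values lie in the cube. ∎

**Fact 3** (Hornik, 1991, Theorem 2). *If $\varphi:\mathbb R\to\mathbb R$ is continuous, bounded and nonconstant, then the functions $x\mapsto\varphi(w\cdot x+b)$ span a dense subspace of $C(X)$ for every compact $X\subset\mathbb R^d$.*

**Fact 4** (Deligkas et al., 2022, Theorem 2.1). *The following problem, Pure-Circuit, is PPAD-complete. The input is a circuit of NOR and PURIFY gates, possibly with cycles, in which each node is the output of exactly one gate. The task is to label the nodes by $0$, $1$ or $\bot$ so that the following rules hold.*

- *A NOR gate has two inputs. Its output is $1$ if both are $0$, and $0$ if either is $1$.*
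- *A PURIFY gate has one input and two outputs. At least one output is in $\{0,1\}$. If the input is in $\{0,1\}$, both outputs equal it.*
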